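# The Communication Cost of Error Correction in Distributed Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error correction lets workers compress their gradients, provided that what they omit is applied later and the backlog stays small. It is the basis of the convergence theory of GD-SEC, the sparsified gradient method of Chen, Blum, Takáč and Sadler. We determine how much communication any method with this property can save. For smooth, strongly convex problems of condition number $\kappa$ and large dimension $d$, with a fixed number of workers, reaching accuracy $\epsilon\le 1/\kappa$ under the GD-SEC error bound costs $\Theta(d\kappa^{5/6}\log(1/\epsilon))$ uplink bits. The lower bound allows arbitrary randomized encoders with unlimited memory, variable-length messages and free silence. A new method that clips the accumulated error attains it. The same answer holds for the contraction condition of classical error feedback. The best worst-case saving over gradient descent is therefore of order $\kappa^{1/6}$, and error-corrected gradient descent cannot match the $\sqrt\kappa$ dependence of acceleration.

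## I. Introduction

In many learning systems, $M$ workers and a server cooperate to solve

$$\min_{\theta\in\mathbb R^d} f(\theta),\qquad f=\sum_{m=1}^M f_m, \tag{1}$$

where worker $m$ holds $f_m$ and the worker-to-server link is the scarce resource. If $f$ has condition number $\kappa$, gradient descent (GD) uploads on the order of $\kappa$ dense vectors per worker for each digit of accuracy. GD with sparsification and error correction (GD-SEC) [1] keeps this order of convergence while suppressing many entries. Its savings were demonstrated experimentally. We ask how large a saving can be guaranteed, by GD-SEC or by any improvement that keeps its error bound.

For any sequence of iterates and a step size $\alpha$, define the gradient, the applied direction and the accumulated error by

$$g_k=\nabla f(\theta_k),\qquad s_k=\frac{\theta_k-\theta_{k+1}}{\alpha},\qquad e_1=0,\quad e_{k+1}=e_k+g_k-s_k. \tag{2}$$

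In GD-SEC, $e_k$ is the sum of the workers' error vectors, and the sparsification rule with threshold $\xi$ enforces

$$\|e_{k+1}\|\le \xi\,\|\theta_k-\theta_{k-1}\|. \tag{3}$$

The convergence proofs in [1] use nothing else about the algorithm. Classical error feedback [2]–[4] applies a contractive compressor to $e_k+g_k$, which instead enforces

$$\|e_{k+1}\|\le 2\omega\,\|e_k+g_k\| \tag{4}$$

for a constant $2\omega\in(0,1)$. Both conditions concern only the iterates and leave the encoding free. We find the least number of bits needed to satisfy either one.

### A. Related Work

Error feedback was introduced to learning in [2] and analyzed in [3], [4]. Tight convergence analyses appear in [5]. These works do not optimize the encoder. Other methods exploit the similarity of successive gradients through a state variable [6] or a predictor [7], and EControl [8] feeds back only a fraction of the error. Methods such as LAG [9] and EF21 [10] do not keep the sum of past errors and need not satisfy (3) or (4).

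The communication lower bounds in [11], [12] are of order $d\log(1/\epsilon)$ per worker and do not grow polynomially with $\kappa$. The converse for quantized GD in [13] concerns fixed-rate quantizers. The $\sqrt\kappa$ bounds in [14] hold for a worst-case compressor from a given class, whereas here the designer chooses the compressor. Menart and Nikolov [15] treat cooperative information-limited oracles for nonsmooth losses. We know of no earlier bound that exhibits a cost specific to error correction.

We borrow several tools. The lower bound uses the virtual iterates of [3], [4]. It also uses the observation of Braverman, Hazan, Simchowitz and Woodworth [16] that adaptive queries to a Wishart matrix leave a Wishart Schur complement. The upper bound uses averaged tangent planes, as in Nesterov's estimate sequences [17], and the dissipativity of projection, familiar from hysteresis operators [18]. Its messages are linear hashes [19] and norm sketches [20].

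### B. Contributions, Notation and Paper Organization

We prove that maintaining (3) or (4) requires $\Omega(d\kappa^{5/6}\log(1/\epsilon))$ bits. We then match this bound with a method that maintains both conditions and has the convergence order of GD. For comparison, Nesterov's method [17] uploads only $O(\sqrt\kappa\log(\kappa/\epsilon))$ dense vectors per worker. We also show that the exponent stays at least $2/3$ even if the workers know all of $f$.

Norms are Euclidean or spectral. The letters $c,C$ denote positive constants that depend only on the parameters $a,\omega$ of Assumption 2 and may change between occurrences. The symbol $\asymp$ means equality up to such constants. Throughout, $\kappa$ is sufficiently large in terms of $a,\omega$, and $0<\epsilon\le1/8$.

Section II gives the model and the algorithm, Section III analyzes the algorithm, Section IV presents the lower bound, and Section V concludes. Proofs are in the appendices.

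## II. Algorithm Development

### A. Communication Model and Saving Strategies

At iteration $k$ the server broadcasts $\theta_k$. Worker $m$ learns $f_m(\theta_k)$ and $\nabla f_m(\theta_k)$ and has no other access to $f_m$. Up to four exchanges follow; any larger fixed number gives the same results. Each exchange is a free broadcast followed by a possibly empty bit string from each worker. The server then stops or chooses $\theta_{k+1}$.

All parties have shared randomness and unlimited memory and computation. The cost is the total length of the workers' strings. A run is **successful** if it stops at an iteration $K$ with $\|g_K\|\le\epsilon\|g_1\|$, and either (3) holds for all $k<K$ or (4) holds for all $k<K$.

Our method, GD with clipped error correction (GD-CEC), combines three strategies.

- **State variable.** The server normally moves along a running average $h_k$ of the gradients. This average changes slowly and is rarely refreshed.
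- **Censoring.** A fresh gradient is used only if it differs enough from $h_k$.
- **Clipped error correction.** When the error crosses its threshold, only the excess is applied. GD-SEC applies the whole of an entry that crosses. The excess is a multiple of a vector that the server already knows approximately, so one scalar describes it.

### B. Implementation of GD-CEC

From now on we rescale so that $\alpha=1$ and $\|g_1\|=1$. With $a,\omega$ as in Assumption 2, set

$$\beta=\kappa^{-1/3},\quad T=\lceil\beta^{-1/2}\rceil,\quad \tau=\frac{1-a}{2},\quad \rho=\frac{\omega\tau^3}{50},\quad G_k=\|\theta_k-\theta_{k-1}\|.$$

Each of $g_k,h_k,e_k,v_k$ below is a sum of $M$ vectors that the workers can compute locally. Lemma 3 in Appendix A lets the server estimate such a sum or its norm. Hatted vectors are the server's estimates, which it broadcasts.

**Algorithm 1 (GD-CEC).** Initialize $\hat h=\hat v=0$. For $k=1,2,\dots$:

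1. Broadcast $\theta_k$. Let $h_k=(1-\beta)h_{k-1}+\beta g_k$, with $h_1=g_1$, and let $\Delta_k=g_k-h_k$. Stop if $G_k\le\epsilon/2$.
2. Obtain $N_k\ge0$ within $\beta^2G_k$ of $\|\Delta_k\|$, and let $t_k=\min\{1,N_k/G_k\}$. If $t_k>\beta^{3/4}$, call $k$ *loud* and let $b_k=g_k$. Otherwise call $k$ *quiet* and let $b_k=h_k$.
3. Let $v_k=e_k+g_k-b_k$. Obtain $N_k'$ within $\beta^2G_k$ of $\|v_k\|$, and let $\nu_k=1-\rho G_k/\max\{\rho G_k,N_k'\}$.
4. If $k$ is loud or $k\equiv1\pmod T$, call $k$ an *upload iteration*. In that case refine $\hat h$ to within $\beta^{5/4}\max\{G_k,N_k\}$ of $h_k$, and refine $\hat v$ to within $\beta^{1/4}G_k$ of $v_k$.
5. If $k$ is loud, obtain $\hat b$ within $\rho\min\{t_k,\beta^{1/4}\}G_k$ of $g_k$. Otherwise set $\hat b=\hat h$.
6. Set $\theta_{k+1}=\theta_k-\hat b-\nu_k\hat v$. Then replace $\hat v$ by $(1-\nu_k)\hat v$.

## III. Convergence and Communication Analysis

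**Assumption 1.** Each $f_m$ has a Lipschitz gradient. The sum $f$ is $L$-smooth and $\mu$-strongly convex, and $\kappa=L/\mu$.

**Assumption 2.** The numbers $a=\alpha L\in(0,1)$ and $\omega=\alpha\xi\in(0,1/2)$ are fixed. The initial points satisfy $\|\theta_1-\theta_0\|=\alpha\|g_1\|>0$.

This covers the explicit parameter range given after Lemma 1 of [1], which amounts to $\alpha\xi\le\frac12\sqrt{1-\alpha L}$. The condition on $\theta_0$ supplies the initial scale. After rescaling, $L=a$, $\mu=a/\kappa$ and $\xi=\omega$.

Let $\ell_1$ be the tangent plane of $f$ at $\theta_1$. Let $\ell_k$ be $(1-\beta)\ell_{k-1}$ plus $\beta$ times the tangent plane at $\theta_k$. Then $\ell_k\le f$ and $\nabla\ell_k=h_k$. Define

$$E_k=f(\theta_k)-\ell_k(\theta_k),\qquad z_k=\nu_kv_k,\qquad X_k=\|z_k\|+\|\Delta_k\|\mathbf 1_{k\text{ loud}},$$

with $X_0=X_{-1}=0$. Our Lyapunov function is

$$\mathbb L_k=\|h_k\|^2+(2\beta+\tau\beta^2)E_k+\frac{\beta}{50}\left(2X_{k-1}^2+X_{k-2}^2\right). \tag{5}$$

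Its leading term is a squared gradient size, and it decreases at every loud iteration up to a small drift.

**Lemma 1.** Under Assumptions 1 and 2, if all norm estimates are accurate, then

$$\mathbb L_{k+1}\le\left(1+C\beta^3-c\beta t_k^2\mathbf 1_{k\text{ loud}}\right)\mathbb L_k .$$

The proof is in Appendix B. A loud iteration contributes a relative decrease of order at least $\beta^{5/2}=\kappa^{-5/6}$, which leads to the following result.

**Theorem 1 (upper bound).** Under Assumptions 1 and 2, the following holds with probability at least $0.99$. GD-CEC satisfies both (3) and (4), and stops after $K\le C\kappa\log(\kappa/\epsilon)$ iterations with $\|g_K\|\le\epsilon\|g_1\|$. Each worker sends at most

$$Cd\log(2M)\,\kappa^{5/6}\log(\kappa/\epsilon)+B_0$$

bits, where $B_0$ depends only on $a,\omega,\kappa,\epsilon,M$.

The proof is in Appendix C.

## IV. A Matching Lower Bound

**Theorem 2 (lower bound).** Let $B=cd\kappa^{5/6}\log(1/\epsilon)$ for a sufficiently small $c$, and let $d\ge d_0(a,\omega,\kappa,\epsilon,M)$. The following statements hold for every protocol, on problems satisfying Assumptions 1 and 2.

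(a) On some problem with $f_1=\dots=f_M$, the probability of a successful run with at most $B$ bits is below $0.1$.

(b) On some problem, the probability of a successful run with at most $MB$ bits is below $0.1$.

(c) If every worker is given all of $f$ in advance, then (a) holds with $\kappa^{2/3}$ in place of $\kappa^{5/6}$.

For $\epsilon\le1/\kappa$ and large $d$, part (b) matches Theorem 1 within a factor $C\log(2M)$. Its local functions are nonconvex with large smoothness constants, as [1] permits. Part (a) needs neither feature.

The hard problem has one slow coordinate $x$, whose motion switches on a succession of forces in the other $D=d-1$ coordinates. Fix a $C^2$ function $\phi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Fix $\eta\in(0,1/20]$ such that $(s,t)\mapsto\eta\phi(s)\sin t$ has gradient norm at most $1$ and Hessian norm at most $1/2$. Set

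$$A=\frac4{1-2\omega},\quad P=\max\{A/\eta,4000\},\quad \lambda=\mu^{1/3},\quad \bar\lambda=\frac a{16A},\quad \sigma=\frac{P\mu}\lambda,$$

$$p_j=\frac{(1-5\sigma)^j}{2\mu},\qquad w_j=P\mu p_j .$$

Let $J$ be the largest integer with $(1-5\sigma)^J\ge4\epsilon$, so that $J\asymp\kappa^{2/3}\log(1/\epsilon)$. Given unit vectors $u_1,\dots,u_J\in\mathbb R^D$ and a symmetric matrix $\lambda I\preceq H\preceq\bar\lambda I$, define

$$f(x,y)=\mu x^2+\frac12y^\top Hy-\eta\lambda\sum_{j=1}^Jw_j^2\,\phi\!\left(\frac{x-p_j}{\sigma p_j}\right)\sin\!\left(\frac{u_j^\top y}{w_j}\right). \tag{6}$$

The summands have disjoint supports, and $\lambda w_j^2=\mu(\sigma p_j)^2$. Hence the Hessian of the last term lies between $\pm\frac12\operatorname{diag}(\mu,\lambda I)$, and $f$ is $a$-smooth and $\mu$-strongly convex. After a translation, the starting point is $\theta_1=(p_0,0)$, where $\|g_1\|=1$.

**Lemma 2.** Let $K_0=1+\lceil\mu^{-1}\log(1/\epsilon)\rceil$. In any successful run $\theta_k=(x_k,y_k)$ on (6), the span of $\{y_k:k\le\min(K,K_0)\}$ contains vectors $\hat y_1,\dots,\hat y_J$ with $\|H\hat y_j-u_j\|\le1/4$.

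Thus error correction forces the server to solve about $\kappa^{2/3}\log(1/\epsilon)$ linear systems of condition number about $\kappa^{1/3}$. For a suitable random $H$, each costs order $d\kappa^{1/6}$ bits, and the costs add. Lemma 2 is proved in Appendix D and Theorem 2 in Appendix E.

## V. Conclusions

Within the error bound that underlies GD-SEC, no sparsifier, quantizer or predictor can guarantee a saving over GD of more than order $\kappa^{1/6}$. Clipping the error achieves this saving for any fixed number of workers.

The results concern uplink bits in high dimension. We have not quantified $d_0$ or made the hash decoding efficient. The experiments in [1] use thresholds well beyond those its theory allows, and Theorem 2 does not address them. The exact exponent for workers that know $f$ remains open.

## Appendix A: Auxiliary Lemmas

**Lemma 3.** Suppose worker $m$ holds $v^{(m)}\in\mathbb R^d$, and $v=\sum_mv^{(m)}$ is known to satisfy $\|v\|\le\Lambda$.

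(a) The server can learn $v$ within $\delta$ using $Cd\log(2M(1+\Lambda/\delta))$ bits per worker.

(b) It can learn $\|v\|$ within $\delta$, with failure probability $\varepsilon'$, using a number of bits that depends only on $M,\Lambda/\delta,\varepsilon'$.

*Proof.* (a) Each worker rounds its coordinates to multiples of $\delta/(M\sqrt d)$. This changes the sum by at most $\delta/2$. In these units, the rounded sum belongs to the set $\mathcal Z$ of integer vectors of norm at most $M\sqrt d(1+\Lambda/\delta)$. Comparing volumes gives $|\mathcal Z|\le(CM(1+\Lambda/\delta))^d$.

Choose a prime $p\in(|\mathcal Z|^2,2|\mathcal Z|^2]$. A random linear form modulo $p$ collides on two given points of $\mathcal Z$ with probability $1/p$, so some form is injective on $\mathcal Z$. Each worker sends its value under this form, and the server adds the values and decodes.

(b) Take $n$ shared random sign vectors. The mean of their squared inner products with $v$ has expectation $\|v\|^2$ and variance at most $2\Lambda^4/n$. By Chebyshev's inequality, for $n$ large in terms of $\Lambda/\delta$ and $\varepsilon'$, its square root is within $\delta/2$ of $\|v\|$ with probability at least $1-\varepsilon'$. On this event each inner product has magnitude at most $\sqrt n(\Lambda+\delta)$. Send each within $\delta/2$, using (a) in dimension one. ∎

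In Appendices A–C we assume the norm estimates are accurate. Let $\hat b_k,\hat v_k$ be the estimates used in step 6, and put $n_k=\hat b_k-b_k+\nu_k(\hat v_k-v_k)$. Then

$$s_k=b_k+z_k+n_k,\qquad e_{k+1}=v_k-z_k-n_k,\qquad h_k-h_{k-1}=\frac\beta{1-\beta}\Delta_k. \tag{7}$$

The definition of $\nu_k$ gives

$$\|v_k-z_k\|\le(\rho+\beta^2)G_k,\qquad \|v_k-z_k\|\ge(\rho-\beta^2)G_k\ \text{ if }\nu_k>0. \tag{8}$$

Before any refinement at iteration $k\ge2$,

$$v_k-\hat v=(v_{k-1}-\hat v_{k-1})+(b_{k-1}-\hat b_{k-1})+(g_k-b_k). \tag{9}$$

Also, $\|\Delta_k\|\le2\beta^{3/4}G_k$ for quiet $k$, and $t_kG_k\le2\|\Delta_k\|$ for loud $k$.

**Lemma 4.** At each iteration:

(i) $\tau G_k\le\|g_k\|\le2G_k$, including at the stopping iteration.

(ii) $\|\hat b_k-b_k\|+\|\hat v_k-v_k\|\le C\beta^{1/4}G_k$. If $k$ is quiet, then $\|\hat b_k-b_k\|\le C\beta^{5/4}G_k$.

(iii) $\|e_{k+1}\|\le2\rho G_k$ and $\tau G_k\le G_{k+1}\le2G_k$.

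*Proof.* We use induction, with the convention $s_0=g_1$, so that $\|s_{k-1}\|=G_k$. For $k\ge2$ we have $g_k-s_{k-1}=g_k-g_{k-1}+e_k-e_{k-1}$. Hence (iii) at earlier iterations gives

$$\|g_k-s_{k-1}\|\le(a+4\rho/\tau^2)G_k,$$

which also holds for $k=1$. Since $a+8\rho/\tau^2\le1-\tau$, (i) follows.

At an upload iteration, (ii) holds by construction. Otherwise let $j$ be the last upload iteration, so that $k-j<T$. Every $i\in(j,k]$ is quiet, so $\|h_i\|\asymp G_i$ and $\|h_i-h_{i-1}\|\le C\beta^{7/4}\|h_i\|$. As $T\beta^{7/4}$ is small, $\|h_i\|\asymp G_i\asymp G_k$ for all $i\in[j,k]$. In particular $N_j\le CG_k$. On this interval,

$$\|\hat h-h_i\|\le C(\beta^{5/4}+T\beta^{7/4})G_k\le C\beta^{5/4}G_k .$$

Summing (9) gives $\|\hat v_k-v_k\|\le C(\beta^{1/4}+T\beta^{3/4})G_k\le C\beta^{1/4}G_k$. These constants do not depend on $k$, because each upload resets the accuracy. This proves (ii).

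By (7), (8) and (ii), $\|e_{k+1}\|\le2\rho G_k$. Consequently,

$$\|s_k-g_k\|\le4\rho G_k/\tau. \tag{10}$$

Thus $\|s_k-s_{k-1}\|\le(1-\tau)G_k$, which completes (iii). ∎

## Appendix B: Proof of Lemma 1

Put $\tilde s_k=s_k-h_k$ and $\Gamma_k=2\langle\Delta_k,\tilde s_k\rangle-\|\tilde s_k\|^2$.

*Step 1: an energy inequality.* The function $f-\ell_k$ is nonnegative and $a$-smooth, so

$$\|\Delta_k\|^2\le2aE_k. \tag{11}$$

Since $f$ is convex and $1$-smooth, $f(\theta_k)\ge f(\theta_{k+1})+\langle g_{k+1},s_k\rangle+\frac12\|g_{k+1}-g_k\|^2$ [17, Thm. 2.1.5]. Therefore

$$\begin{aligned}\frac{E_{k+1}}{1-\beta}&=E_k+f(\theta_{k+1})-f(\theta_k)+\langle h_k,s_k\rangle\\&\le E_k-\langle g_{k+1}-h_k,h_k+\tilde s_k\rangle-\tfrac12\|g_{k+1}-g_k\|^2\\&\le E_k-\langle g_{k+1}-h_k,h_k\rangle-\tfrac12\Gamma_k,\end{aligned}$$

where the last step is Young's inequality. Multiply by $2\beta$ and use

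$$2\beta\langle g_{k+1}-h_k,h_k\rangle=\|h_{k+1}\|^2-\|h_k\|^2-\|h_{k+1}-h_k\|^2.$$

By (7) and (11), $\|h_{k+1}-h_k\|^2\le2a\beta^2E_{k+1}/(1-\beta)^2$. The resulting coefficient of $E_{k+1}$ is $2\beta+4\tau\beta^2+O(\beta^3)$, so

$$\|h_{k+1}\|^2+(2\beta+\tau\beta^2)E_{k+1}\le\|h_k\|^2+2\beta E_k-\beta\Gamma_k. \tag{12}$$

*Step 2: clipping dissipates energy.* If $\nu_k>0$, then $\|v_k\|\ge\rho G_k/2$ by (8). Lemma 4(ii) and step 5 of the algorithm therefore give

$$\|n_k\|\le C\beta^{1/4}\|z_k\|+\begin{cases}2\rho\|\Delta_k\|,&k\text{ loud},\\ C\beta^{5/4}G_k,&k\text{ quiet}.\end{cases} \tag{13}$$

In both cases $\|n_k\|\le2\rho X_k+\beta G_k$ and $\|\tilde s_k\|\le(1+2\rho)X_k+\beta G_k$. Let $\delta_k=\max\{0,\|e_k\|-(\rho-\beta^2)G_k\}$. We claim that

$$\Gamma_k\ge\tfrac14X_k^2-9\delta_k^2-C\beta^2G_k^2. \tag{14}$$

If $k$ is loud, then $v_k=e_k$, and (8) gives $\|z_k\|\le\delta_k$. By (13),

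$$\Gamma_k=\|\Delta_k\|^2-\|z_k+n_k\|^2\ge\tfrac12\|\Delta_k\|^2-8\|z_k\|^2\ge\tfrac14X_k^2-9\delta_k^2.$$

If $k$ is quiet, then $\Delta_k=v_k-e_k$ and $\tilde s_k=z_k+n_k$. The vector $z_k$ is a nonnegative multiple of $v_k$, so (8) gives

$$2\langle\Delta_k,z_k\rangle\ge2X_k(\|v_k\|-\|e_k\|)\ge2X_k(X_k-\delta_k)\ge\tfrac74X_k^2-4\delta_k^2.$$

By (13),

$$2|\langle\Delta_k,n_k\rangle|\le C\beta G_kX_k+C\beta^2G_k^2\le\tfrac14X_k^2+C\beta^2G_k^2.$$

Finally, $\|\tilde s_k\|^2\le\frac54X_k^2+C\beta^2G_k^2$. These three bounds prove (14).

*Step 3: the moving threshold.* We have $e_1=0$ and $\|e_2\|\le\beta^{5/4}$, so $\delta_1=\delta_2=0$. For $k\ge3$,

$$G_{k-1}-G_k\le\|h_{k-1}-h_{k-2}\|+\|\tilde s_{k-1}\|+\|\tilde s_{k-2}\|\le3(X_{k-1}+X_{k-2})+C\beta G_k.$$

Combining this with $\|e_k\|\le(\rho+\beta^2)G_{k-1}+\|n_{k-1}\|$ gives $\delta_k\le5\rho(X_{k-1}+X_{k-2})+C\beta G_k$. Since $\rho\le1/800$,

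$$9\delta_k^2\le\tfrac1{100}(X_{k-1}^2+X_{k-2}^2)+C\beta^2G_k^2. \tag{15}$$

*Step 4: conclusion.* Let $Y_k=\beta E_k+X_k^2+X_{k-1}^2+X_{k-2}^2$. From (5), (12), (14) and (15),

$$\mathbb L_{k+1}\le\mathbb L_k-c\beta Y_k+C\beta^3G_k^2.$$

Lemma 4(i) and $\|\Delta_k\|\le X_k+2\beta^{3/4}G_k$ imply

$$G_k^2\le C(\|h_k\|^2+X_k^2),\qquad \mathbb L_k\le C(G_k^2+Y_k).$$

The first bound gives $\mathbb L_{k+1}\le(1+C\beta^3)\mathbb L_k-c\beta Y_k$. For loud $k$ we have $t_k\le1$ and $t_kG_k\le2X_k$, so the second gives $t_k^2\mathbb L_k\le CY_k$. ∎

## Appendix C: Proof of Theorem 1

*Correctness.* Lemma 4(iii) gives (3). It also gives (4), because $\|e_k+g_k\|\ge\tau G_k/2$ and $2\rho\le\omega\tau$. By (10), $\|s_k-g_k\|\le\|g_k\|/2$. Smoothness then yields

$$f(\theta_{k+1})\le f(\theta_k)-\tfrac12\|g_k\|^2+\tfrac12\|s_k-g_k\|^2\le f(\theta_k)-\tfrac38\|g_k\|^2.$$

The objective gap starts at no more than $1/(2\mu)$, contracts by the factor $1-3\mu/4$ at each step, and is at least $\|g_k\|^2/2$. By Lemma 4(i), the method stops at some $K\le C\kappa\log(\kappa/\epsilon)$, with $\|g_K\|\le\epsilon$.

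*Number of uploads.* We have $\mathbb L_1=1$ and $G_K\ge\tau\epsilon/2$. By (11), $\mathbb L_K\ge\beta\|g_K\|^2/2\ge c\beta\epsilon^2$. Taking logarithms in Lemma 1 and summing gives

$$\sum_{k\text{ loud}}t_k^2\le C\beta^{-1}\log(\kappa/\epsilon). \tag{16}$$

Each term exceeds $\beta^{3/2}$, and there are at most $1+K/T$ periodic uploads. Hence there are at most $C\beta^{-5/2}\log(\kappa/\epsilon)$ upload iterations.

*Cost of an upload.* Apply Lemma 3(a) to the difference between each target and its current estimate. At $k=1$ the cost is at most $Cd\log(2M\kappa)$ bits per worker. For $k\ge2$, the ratio $\Lambda/\delta$ can be taken to be $C(1+\beta^{-1/4}t_k)$ in all three cases:

- For $\hat v$, the prior error is at most $C\beta^{1/4}G_k$ by (9) and Lemma 4.
- For $\hat h$, the error after iteration $k-1$ is at most $C\beta^{5/4}(G_{k-1}+\|h_{k-1}\|)\le C\beta^{5/4}\max\{G_k,N_k\}$. The target then moves by at most $2\beta(N_k+\beta^2G_k)$.
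- For $\hat b$, start from $\hat h$ if $t_k<1$, and from $0$ if $t_k=1$. The prior error is at most $Ct_kG_k$.

An upload thus costs at most $Cd\log(2M)(1+\beta^{-1/2}t_k^2\mathbf 1_{k\text{ loud}})$ bits per worker. Summing with (16) gives the main term of the theorem.

*Norm estimates.* By Lemma 4, $\|\Delta_k\|,\|v_k\|\le C\tau^{-k}G_k$. Apply Lemma 3(b) with fresh randomness to each of the $C\kappa\log(\kappa/\epsilon)$ estimates, with failure probabilities summing to $0.01$. Their total cost $B_0$ does not depend on $d$. ∎

## Appendix D: Proof of Lemma 2

Here $o(1)$ refers to $\kappa\to\infty$, uniformly in $k,j,d,\epsilon,H$. Let $(\bar x_k,\bar y_k)=\theta_k-e_k$. By (2), this point moves by $-g_k$ at each iteration.

Write $e_k^y$ for the $y$-part of $e_k$, and write $\nabla_yf(\theta_k)=Hy_k-F_k$. Then $\bar y_1=0$ and

$$\bar y_{k+1}=(I-H)\bar y_k+F_k-He_k^y. \tag{17}$$

From (6), $\partial_xf(\theta_k)=(2+o(1))\mu x_k$ and $\|F_k\|\le(1+o(1))\eta\lambda P\mu|x_k|$.

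*Step 1: the protocol cannot inflate its own threshold.* We show by induction that, for $k\le K$, we have $\bar x_k>0$ and

$$\|e_k\|\le A\mu\bar x_k,\qquad \mu\bar x_k\le\partial_xf(\theta_k)\le3\mu\bar x_k,\qquad\|g_k\|\le4\mu\bar x_k. \tag{18}$$

Assume all three bounds before iteration $k$ and the first at $k$. Then $\bar x_k>0$ and $x_k=(1+o(1))\bar x_k$. This gives the second bound, as well as $\|F_k\|\le2\eta\lambda P\mu\bar x_k$. By (17),

$$H\bar y_k=\sum_{i=0}^{k-2}H(I-H)^i\left(F_{k-1-i}-He^y_{k-1-i}\right).$$

We have $\bar x_{k-1-i}\le(1-3\mu)^{-i-1}\bar x_k\le2e^{i\lambda/2}\bar x_k$. For an eigenvalue $t\in[\lambda,\bar\lambda]$ we have $(1-t)^ie^{i\lambda/2}\le e^{-it/2}$, and

$$t^2e^{-it/2}\le\min\{\bar\lambda^2,4/i^2\},\qquad te^{-it/2}\le\min\{1,2/i\}e^{-i\lambda/4}.$$

The right-hand sides sum over $i\ge0$ to at most $7\bar\lambda$ and $O(\log(1/\lambda))$, respectively. Hence

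$$\|\nabla_yf(\theta_k)\|=\|H\bar y_k+He_k^y-F_k\|\le(15\bar\lambda A+o(1))\mu\bar x_k\le\mu\bar x_k,$$

which proves the third bound.

It remains to bound $e_{k+1}$ when $k<K$. Under (3) with $k\ge2$,

$$\|e_{k+1}\|\le\omega\|g_{k-1}+e_{k-1}-e_k\|\le\omega(4+2A)\mu\bar x_{k-1},$$

while $\|e_2\|\le2\omega\mu\bar x_1$. Under (4), $\|e_{k+1}\|\le\omega(8+2A)\mu\bar x_k$. Since $\omega(8+2A)<A$ and consecutive values of $\bar x$ have ratio $1-o(1)$, the induction closes.

*Step 2: every force acts for a long time.* By (18) and the definitions of $K$ and $K_0$, we have $\bar x_{\min(K,K_0)}\le2\epsilon p_0\le p_J/2$. Fix $j$, and let

$$\mathcal I=\{k:|\bar x_k-p_j|\le\sigma p_j/2\}.$$

This set consists of $N\ge\sigma/(4\mu)=P/(4\lambda)$ consecutive iterations, all before $\min(K,K_0)$. For $k\in\mathcal I$ we have $|x_k-p_j|\le\sigma p_j$, and so

$$F_k=\eta\lambda w_j\cos(u_j^\top y_k/w_j)\,u_j. \tag{19}$$

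*Step 3: the response is small.* Put $r_k=H^{-1}F_k-e_k^y$, so that $\|r_k\|\le3\eta P\mu\bar x_k$. Equation (17) becomes $\bar y_{k+1}=(I-H)\bar y_k+Hr_k$. Let $Q_k=\bar y_k^\top H^{-1}\bar y_k$. Convexity of the square, applied in each eigendirection of $H$, gives

$$Q_{k+1}\le Q_k-\|\bar y_k\|^2+\|r_k\|^2\le(1-\lambda)Q_k+\|r_k\|^2. \tag{20}$$

Since $1-\lambda/2\le(1-3\mu)^2$, induction gives $Q_k\le(2/\lambda)(3\eta P\mu\bar x_k)^2$.

Let $R=4\eta w_j$. On $\mathcal I$ we have $\|r_k\|,\|e_k\|\le R$ and $Q_k\le2R^2/\lambda$. Summing the first inequality in (20) gives $\sum_{k\in\mathcal I}\|\bar y_k\|^2\le2NR^2$.

*Step 4: averaging.* The last bound provides $k'$ in the first third of $\mathcal I$ and $k''$ in its last third with $\|\bar y_{k'}\|,\|\bar y_{k''}\|\le3R$ and $k''-k'\ge N/4$.

Over $[k',k'')$, the mean of $\|y_k\|^2$ is at most $18R^2$. The mean $\bar c$ of the cosine in (19) is therefore at least $1-144\eta^2\ge1/2$. Let $\tilde y$ be the mean of $y_k$ over the same interval. Averaging $Hy_k-F_k=\bar y_k-\bar y_{k+1}$ gives

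$$\|H\tilde y-\eta\lambda w_j\bar c\,u_j\|\le\frac{24R}N\le\frac{384\,\eta\lambda w_j}P.$$

Thus $\hat y_j=\tilde y/(\eta\lambda w_j\bar c)$ has residual at most $768/P\le1/4$. ∎

## Appendix E: Proof of Theorem 2

Here $o(1)$ and "with high probability" refer to $D\to\infty$ with all other parameters fixed, uniformly over protocols. We draw a random problem and show that success within the bit budget has probability $o(1)$. Averaging then gives a fixed problem as claimed. We may condition on the protocol's random choices, and so treat it as deterministic.

We use the following bound. If $\Pi$ is an orthogonal projection of rank at most $r$ and $u$ is uniform on the unit sphere of $\mathbb R^N$, then

$$\mathbb E\exp\left(N\|\Pi u\|^2/4\right)\le2^{r/2}. \tag{21}$$

Indeed, by Jensen's inequality, replacing $N$ by an independent $\chi^2_N$ variable can only increase the expectation. The result is at most $\mathbb E\exp(\chi_r^2/4)=2^{r/2}$.

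### A. Identical Workers

Let $\gamma=\sqrt{24\lambda/\bar\lambda}\asymp\kappa^{-1/6}$ and $n=\lceil D/(1-\gamma)\rceil$. Let $W=ZZ^\top/n$, where $Z\in\mathbb R^{D\times n}$ has independent standard Gaussian entries. Let the columns $u_j$ of $U$ be the first $J$ coordinate vectors. We use three standard facts.

- The spectrum of $W$ lies within $o(1)$ of $[(1-\sqrt{1-\gamma})^2,(1+\sqrt{1-\gamma})^2]$ with high probability [21]. Hence $(\gamma^2/4)I\preceq W\preceq4I$ with high probability.
- The matrix $n(U^\top W^{-1}U)^{-1}$ is standard Wishart with $n-D+J$ degrees of freedom [22, Thm. 3.2.11]. Hence $U^\top W^{-1}U\to I/\gamma$ in probability.
- Suppose $nV$ is standard Wishart with $n'$ degrees of freedom, $q$ is a fixed unit vector, and $\pi=q^\top Vq$. Then $n\pi\sim\chi^2_{n'}$ and $Vq=\pi q+\sqrt{\pi/n}\,\zeta$, with $\zeta$ standard Gaussian on $q^\perp$. Moreover, $n(V-Vqq^\top V/\pi)$ is standard Wishart on $q^\perp$ with $n'-1$ degrees of freedom, independently of $Vq$ [22, Thm. 3.2.10].

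Set

$$\Sigma=\operatorname{diag}(\sqrt\gamma I_J,I_{D-J}),\qquad H=(\bar\lambda/4)\,\Sigma W\Sigma.$$

The norm of a positive semidefinite matrix is at most the sum of the norms of its two diagonal blocks. Thus $\|(\Sigma W\Sigma)^{-1}\|\le6/\gamma^2$ and $\lambda I\preceq H\preceq\bar\lambda I$ with high probability. Give each worker $f/M$, with $f$ as in (6).

*Step 1: what success requires.* Let $t_*=J+K_0$. Apply Gram–Schmidt to $u_1,\dots,u_J,y_1,\dots,y_{K_0}$ to get orthonormal vectors $q_1,\dots,q_{t_*}$. If a vector is dependent or the run has stopped, supply a new direction by a fixed rule. Write $S_t=[q_1,\dots,q_t]$ and $S=S_{t_*}$. For $t\ge J$, the range of $S_t$ is invariant under $\Sigma$.

In a successful run, Lemma 2 gives vectors $y_j'=(\bar\lambda/4)\sqrt\gamma\,\Sigma\hat y_j$ in the range of $S$. They satisfy $Wy_j'-u_j=\sqrt\gamma\,\Sigma^{-1}(H\hat y_j-u_j)$. Consequently,

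$$u_j^\top W^{-1}u_j-u_j^\top S(S^\top WS)^{-1}S^\top u_j=\min_{y\in\operatorname{range}S}(Wy-u_j)^\top W^{-1}(Wy-u_j)\le\frac3{8\gamma}.$$

Outside an event of probability $o(1)$, success therefore implies

$$\operatorname{tr}\left[U^\top S(S^\top WS)^{-1}S^\top U\right]\ge\frac J{2\gamma}. \tag{22}$$

*Step 2: progress requires alignment.* Set $W_0=W$, $R_0=U$, $\pi_t=q_t^\top W_{t-1}q_t$, and

$$W_t=W_{t-1}-\frac{W_{t-1}q_tq_t^\top W_{t-1}}{\pi_t},\qquad R_t=R_{t-1}-\frac{W_{t-1}q_tq_t^\top R_{t-1}}{\pi_t}.$$

This is Gaussian elimination on $\begin{pmatrix}W&U\\U^\top&0\end{pmatrix}$. Eliminating the first $t$ directions at once gives the same Schur complement. Hence

$$R_t=U-WS_t(S_t^\top WS_t)^{-1}S_t^\top U, \tag{23}$$

and the trace in (22) equals $\sum_t\|R_{t-1}^\top q_t\|^2/\pi_t$. Note that $S_t^\top R_t=0$.

The workers' observations depend on $H$ only through the products $Hy_k$. Thus $q_t$, $R_{t-1}$ and $W-W_{t-1}$ are determined by $Wq_1,\dots,Wq_{t-1}$. By induction using the third fact, conditionally on these products, $nW_{t-1}$ is standard Wishart with $n-t+1$ degrees of freedom on the orthogonal complement of $q_1,\dots,q_{t-1}$. Therefore

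$$R_t=(I-q_tq_t^\top)R_{t-1}-\frac{\zeta_t}{\sqrt{n\pi_t}}\,q_t^\top R_{t-1},$$

where $\zeta_t$ is conditionally standard Gaussian on the complement of $q_1,\dots,q_t$.

With high probability, for all $t\le t_*$, we have $\pi_t=1+o(1)$, and $\zeta_t/\sqrt{n\pi_t}$ has squared norm $1-\gamma+o(1)$. Its projection onto the range of $(I-q_tq_t^\top)R_{t-1}$ has norm $o(1)$, since that range has dimension at most $J$. Expanding squares gives $\|R_t\|^2\le(1+o(1))\|R_{t-1}\|^2$. As $t_*$ is fixed, $\|R_t\|^2\le1+o(1)$ for all $t$.

Let $\psi_t\in[0,1]$ be the squared norm of the projection of $q_t$ onto the range of $R_{t-1}$. With high probability, the trace in (22) is at most $2\sum_t\psi_t$. Since $\gamma\le1/8$, outside an event of probability $o(1)$, success implies

$$\sum_{t=J+1}^{t_*}\psi_t\ge\frac J{8\gamma}. \tag{24}$$

*Step 3: alignment requires bits.* Now fix a nonrandom orthonormal sequence $q_1,\dots,q_{t_*}$ that begins with $u_1,\dots,u_J$. For $t>J$, let $O$ be an independent uniform orthogonal map that fixes $q_1,\dots,q_{t-1}$.

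Replacing $W$ by $OWO^\top$ preserves its law. By (23), this leaves $\psi_1,\dots,\psi_{t-1}$ unchanged and replaces $R_{t-1}$ by $OR_{t-1}$. Applying (21) in dimension $D-t+1\ge D/2$ gives

$$\mathbb E\left[e^{D\psi_t/8}\mid\psi_1,\dots,\psi_{t-1}\right]\le2^{J/2}.$$

For a fixed sequence, (24) therefore has probability at most $2^{JK_0/2}e^{-DJ/(64\gamma)}$.

The actual sequence is determined by at most $4MK_0$ uplink strings. There are at most $2^{2B+4MK_0}$ lists of that many strings with total length at most $B$, including lists with empty strings. For $B=\lfloor DJ/(100\gamma)\rfloor$, a union bound shows that the probability of (24) within the budget is at most

$$2^{2B+4MK_0+JK_0/2}\,e^{-DJ/(64\gamma)}=o(1).$$

Since $DJ/\gamma\asymp d\kappa^{5/6}\log(1/\epsilon)$, this proves (a).

### B. General Workers

Keep the same $H$. Let $H_2,\dots,H_M$ be independent symmetric matrices whose entries on and above the diagonal are independent and uniform on $[-\Lambda,\Lambda]$. Let $H_1=H-\sum_{m\ge2}H_m$. Worker $m$ holds $\frac12y^\top H_my$, and worker 1 also holds the nonrandom terms of (6).

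Fix $m$. As $\Lambda\to\infty$, the joint law of $H$ and $(H_i)_{i\ne m}$ becomes arbitrarily close in total variation to a product law. For $m=1$ it is already a product law. For $m\ge2$, the claim follows because the distance between the laws of $(H,H-H_m)$ and $(H,-H_m)$ tends to zero. Choose $\Lambda$ so that all these distances are at most $1/D$.

Under the product law, condition on $(H_i)_{i\ne m}$. The strings of worker $m$ then determine all other messages and all iterates. The proof of (a) shows that success with at most $B$ bits from worker $m$ has probability $o(1)$. A run with at most $MB$ bits has some worker that sends at most $B$, so a union bound over $m$ proves (b).

### C. Workers That Know the Objective

Take $H=\lambda I$, and let $u_1,\dots,u_J$ be independent uniform unit vectors. By Lemma 2, success requires every $u_j$ to have squared projection at least $1/2$ onto the span of the first $K_0$ vectors $y_k$. For a fixed span, (21) bounds the probability of this event by $(2^{K_0/2}e^{-D/8})^J$. The same union bound over transcripts, now with $B=\lfloor DJ/12\rfloor$, proves (c). ∎
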